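# Identifying Mixtures of Random Curves without Normality: An Optimal Linear Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite mixtures of Gaussian processes are identifiable, provided that competing mixtures are also Gaussian. In this paper we remove normality. Each component is a law on a separable Hilbert space whose scores are independent in an unknown orthonormal basis of its own. No moment or density assumption is made. We prove that if two such mixtures coincide, their components split into groups with equal subtotals, and the $k$ members of a group agree outside a subspace of bounded dimension. The bound is $216(k-1)$ when no component has two normal scores with the same positive variance, and this linear order is optimal. Without that condition the bound is $O(k^3)$. It is zero when all scores are normal, which recovers the Gaussian theorem. Identifiability and consistent estimation follow when the components differ in sufficiently many directions. A linear bound is also obtained for finite-dimensional mixtures of independent component models with invertible mixing matrices and sub-Gaussian sources, at most one of them normal per component.

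**Keywords:** Identifiability, Functional principal component analysis, Gaussian process, Independent component analysis, Nonparametric mixture

## 1 Introduction

Samples of curves often come from several subpopulations, each with its own mean and its own modes of variation. James and Sugar (2003) modelled such data through splines with normal coefficients. Huang, Li, Wang and Yao (2014) studied mixtures of Gaussian processes with smooth mean functions $\mu_c$ and covariance functions $G_c$. Their Theorem 1 shows that the mixture is identifiable if the pairs $(\mu_c(t),G_c(t,t))$ are distinct at some time $t$.

That theorem compares a Gaussian mixture only with other Gaussian mixtures. It leaves open whether the classes are determined by the data or by the assumption of normality, since a single class with a skewed score may look like several Gaussian classes. A natural larger model keeps the principal component scores independent within each class and leaves their distributions free.

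Much is known when all classes use the same coordinates. Hall and Zhou (2003), Allman et al. (2009), Tahmasebi et al. (2018) and Vandermeulen and Scott (2019) gave identifiability conditions for mixtures of product measures. The splitting theorem of Lovitz and Petrov (2023) implies that $k$ minimally dependent product measures differ in at most $k-2$ coordinates. These results rest on a common tensor product structure, which is lost when each class has its own eigenfunctions. Zhu and Hunter (2019) introduced a finite-dimensional nonparametric mixture with class-specific coordinates, and stated its identifiability as an open question.

In this paper we describe how two representations of one mixture can differ when the bases are unknown and class-specific. Under the usual assumption of distinct eigenvalues, all ambiguity is confined to a number of directions that is linear in the number of components. This is the same order as for a common basis, and it cannot be improved.

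Two ideas in the proof come from other fields. Restricting a sum of products to hyperplanes on which chosen terms vanish is standard in polynomial identity testing (Kayal and Saxena, 2007). There, Saxena and Seshadhri (2013) obtained a quadratic rank bound for real products of linear forms. To select the hyperplanes we adapt the transversal argument of Haxell (1995), with a dimension count in the style of Hrushovski (1993).

Section 2 gives the model and the identifiability results, and Section 3 treats estimation. Section 4 contains examples on sharpness and an application to independent component analysis. Section 5 discusses limitations. All remaining proofs are in the Appendix.

## 2 Model and Identifiability

Let $H$ be a real separable Hilbert space, such as $L^2[0,T]$, and let $\Pi_E$ denote orthogonal projection onto $E$. A *component* is the law of a random element

$$X=\sum_q \xi_q v_q \tag{2.1}$$

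of $H$, where $(v_q)$ is an orthonormal basis and the scores $\xi_q$ are independent. The scores need not be centered, and a constant score counts as normal with variance zero. We fix one such representation for each component. By the Karhunen–Loève theorem, every Gaussian process in $H$ is a component.

The *multiplicity* of a component is the supremum, over $\lambda>0$, of the number of its normal scores with variance $\lambda$. It is at most one if the positive eigenvalues of the covariance are distinct, or if no score is normal.

A family of laws *agrees outside* a finite-dimensional subspace $E$ if $\Pi_EX$ and $\Pi_{E^\perp}X$ are independent under each of them, and $\Pi_{E^\perp}X$ has the same law under all of them. Let $\Delta(P,P')$ be the least dimension of a subspace outside which $P$ and $P'$ agree, with $\Delta=\infty$ if there is none.

Consider two mixtures of components with positive weights and the same law,

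$$\sum_{c=1}^C\rho_cP_c=\sum_{d=1}^D\pi_dQ_d. \tag{2.2}$$

Let $N\in[0,\infty]$ be the total number of non-normal scores in these $C+D$ components. Let $m\in\{1,2,\dots,\infty\}$ bound their multiplicities, and put

$$b(k)=\min\{N,\ 216\,\min(m,3k)^2\,(k-1)\}.$$

**Theorem 1** *Under (2.2), the $C+D$ components can be partitioned into groups such that*

*(a) identity (2.2) holds when both sums are restricted to any one group;*

*(b) the members of a group of size $k$ agree outside a subspace of dimension at most $b(k)$.*

No separation is assumed. When $m=1$, the subspaces in (b) span a space $E$ of dimension at most $216(C+D)$. After projection onto $E^\perp$, the two mixtures have the same components with the same total weights.

If all scores are normal, then $N=0$ and the members of each group are equal. Thus Theorem 1 contains Theorem 1 of Huang et al. (2014), with their condition weakened to distinctness of the components. This special case can also be deduced from Yakowitz and Spragins (1968).

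**Theorem 2** *Suppose that (2.2) holds and $\Delta(P_c,P_{c'})>b(C+D)$ for all $c\ne c'$. Then $D\ge C$, and $\{1,\dots,D\}$ splits into sets $I_1,\dots,I_C$ with $\rho_cP_c=\sum_{d\in I_c}\pi_dQ_d$. If $D=C$, the two mixtures have the same weights and components up to labels.*

Indeed, positivity of the weights forces each group to contain a component from each side, and no group can contain two of the $P_c$.

In particular, $\Delta\ge432C$ for all pairs gives identifiability among mixtures of at most $C$ components of multiplicity at most one. If $\Delta=\infty$ for all pairs, no restriction on multiplicities is needed.

The condition is easy to check when $P$ and $P'$ have means $\mu,\mu'$ and covariance operators $G,G'$. If they agree outside $E$, then $E$ is invariant under $G$ and contains both $\mu-\mu'$ and the range of $G-G'$. Hence $\Delta(P,P')$ is at least the rank of $G-G'$. It is also at least the number of eigenspaces of $G$ that are not orthogonal to $\mu-\mu'$, which covers classes with a common covariance.

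**Remark.** Suppose that a mean-square continuous curve is observed as $y(t)=X(t)+\epsilon(t)$. Let the errors at distinct times be uncorrelated, with mean zero and bounded variance. For continuous $u$, Riemann sums of $y(t)u(t)$ converge in mean square to $\langle X,u\rangle$. The finite-dimensional distributions of $y$ therefore determine the law of $X$, and both theorems apply whatever the error distribution.

## 3 Estimation

Let $X_1,\dots,X_n$ be an independent sample from $\sum_{c=1}^C\rho_cP_c$, with $C$ known and all $\rho_c>0$. Among mixtures of $C$ components, choose $\sum_c\hat\rho_c\hat P_c$ whose bounded Lipschitz distance from the empirical law is within $1/n$ of the infimum.

**Theorem 3** *If $\Delta(P_c,P_{c'})>1944(2C)^3$ for all $c\ne c'$, then almost surely, after relabelling, $\hat\rho_c\to\rho_c$ and $\hat P_c\to P_c$ weakly for every $c$.*

The search is over all bases and all score distributions, so no compactness assumption is involved.

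## 4 Examples and Application

### 4.1 Sharpness

The following example adapts the classical non-identifiability of binomial mixtures (Teicher, 1963). Let $C\ge2$ and $r=2C-2$, and put

$$F_i=(1-\theta_i)N(0,1)+\theta_iN(0,2),\qquad \theta_i=\frac{i}{2C+1},\qquad i=1,\dots,2C.$$

The measure $F_i^{\otimes r}$ is a polynomial of degree $r$ in $i$. Therefore

$$\sum_{i=1}^{2C}(-1)^i\binom{2C-1}{i-1}F_i^{\otimes r}=0. \tag{4.1}$$

Let $(v_q)$ be the trigonometric basis. Let $P_i$ be the law of $\sum_q2^{-q}\zeta_qv_q$, where the $\zeta_q$ are independent, with law $F_i$ for $q\le r$ and standard normal for $q>r$. By (4.1), the odd and even indices give two $C$-component mixtures with the same law and no component in common.

Here $m=1$. Any two of the covariances differ by an operator of rank $r$, so $\Delta=2C-2$ for every pair. Thus the linear order in Theorems 1 and 2 is optimal for $m=1$. The covariances are smooth and positive definite, and the values $G_i(t,t)$ are distinct at every $t$. The condition of Huang et al. (2014) is therefore insufficient once normality is dropped.

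Different bases also create ambiguities that a common basis does not. Consider the law proportional to $e^{-10\|x\|^2}$ on the Hurwitz lattice

$$\mathbb Z^4\cup\{\mathbb Z^4+(\tfrac12,\tfrac12,\tfrac12,\tfrac12)\}.$$

It is a mixture of two components, one on each coset. Their covariances are different multiples of the identity, so $\Delta=4$. Multiplication by the quaternion $(1+\mathbf i+\mathbf j+\mathbf k)/2$ is an orthogonal map that preserves the lattice but not $\mathbb Z^4$. It produces a second representation, so the bound $k-2$ fails with $k=4$.

### 4.2 Mixtures of Independent Component Models

In the model of Zhu and Hunter (2019), each component is the law of $A\xi$ in $\mathbb R^p$. The matrix $A$ is invertible and depends on the component. The sources $\xi_q$ are independent, and at most one of them is normal. Orthogonality can be dropped from our argument if the sources have light tails.

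**Theorem 4** *Suppose that (2.2) holds for components of this form, and that every source satisfies $E\exp(t\xi_q^2)<\infty$ for some $t>0$. Then there is a partition satisfying Theorem 1(a) with the following property. For a group of size $k$, the ratios of the members' moment generating functions depend on their argument only through its projection onto one subspace of dimension at most $42(k-1)$.*

Covariances within a group then differ by matrices of rank at most $42(k-1)$. As in Theorem 2, the mixture is identifiable among such mixtures with at most $C$ components whenever its covariance differences all have rank at least $84C$.

## 5 Discussion

The classes of a functional mixture are determined by independence of the scores, without normality, once they differ in enough directions. We have not optimized the constants. For unbounded multiplicities our bound is cubic, and we do not know whether it can be made linear.

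The results use the whole law of a curve, whereas the Gaussian proof of Huang et al. (2014) uses only three time points at once. Sparse designs, rates of convergence and practical algorithms for the larger model require further work.

## Appendix

Inner products are extended bilinearly to the complexification $H_{\mathbb C}$. Subspaces are real unless marked by a subscript $\mathbb C$. Basis vectors are taken up to sign. We repeatedly use Baire's theorem in the following form: countably many nonzero analytic functions on a ball, or on a closed affine subspace, are simultaneously nonzero on a dense set.

### A.1 Preliminary Lemmas

For a component and $\varepsilon>0$, define

$$L(u,\varepsilon)=E\exp\{\langle u,X\rangle-\varepsilon\|X\|^2/2\},\qquad \ell_q(t,\varepsilon)=E\exp\{t\xi_q-\varepsilon\xi_q^2/2\}.$$

These are entire in $u\in H_{\mathbb C}$ and $t\in\mathbb C$. For each fixed $\varepsilon$, the transform $L$ is injective on finite signed measures.

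We have $L=\prod_q\ell_q(\langle u,v_q\rangle,\varepsilon)$, and the tail products tend to one by dominated convergence. Hence $L$ vanishes only where some factor vanishes. For a normal score with mean $\mu$ and variance $\lambda$, the function $\ell_q$ is proportional to $\exp\{(\mu t+\lambda t^2/2)/(1+\varepsilon\lambda)\}$.

**Lemma 1** *(a) For a non-normal score, $\ell(\cdot,\varepsilon)$ has at least two distinct zeros.*

*(b) For two different score laws, not both normal, $\partial_t^3\log(\ell_1/\ell_2)\not\equiv0$ for all but countably many $\varepsilon$.*

*Proof.* (a) The function has order at most two. If it has no zero, Hadamard's theorem makes it the exponential of a quadratic. The law reweighted by $e^{-\varepsilon\xi^2/2}$ is then normal, and so is the original law. Zeros are non-real and occur in conjugate pairs.

(b) Let the second law be non-normal, and put $g=\log\ell_2$ and $p=\log(\ell_1/\ell_2)$. If the claim fails, analyticity in $\varepsilon$ shows that $p$ is quadratic in $t$ for every $\varepsilon>0$. The equation $2\partial_\varepsilon\ell=-\ell''$ gives

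$$-2\partial_\varepsilon p=p''+(p')^2+2p'g'.$$

So $p'g'$ is a polynomial in $t$. Since $g'$ has at least two poles and $p'$ is affine, $p'=0$. The reweighted laws coincide, and so do the original laws. ∎

**Lemma 2** *Let $f_1,\dots,f_n$ be analytic on a convex open set, and polynomial along all lines parallel to a closed subspace $K$. If $\sum_i\beta_ie^{f_i}=0$, then the terms for which $f_i$ is constant along $K$ sum to zero.*

*Proof.* For a dense set of pairs $(u,a)$ with $a\in K$, all the other terms have $\partial_af_i(u)\ne0$. Restrict the identity to the line $u+ta$. Exponentials of polynomials with nonconstant pairwise differences are linearly independent. The claim follows at $u$, and then everywhere by continuity. ∎

The next lemma is Haxell's (1995) argument, written for a general hereditary family. Let $\mathcal Y_1,\dots,\mathcal Y_n$ be disjoint sets, called classes. Let $\mathcal K$ be a nonempty family of finite subsets of their union, closed under taking subsets. An element $y$ is *free over* a set $Y$ if $F\cup\{y\}\in\mathcal K$ for every $F\in\mathcal K$ with $F\subset Y$. A *transversal* has exactly one element in each class.

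**Lemma 3** *Suppose that for every nonempty $J\subset\{1,\dots,n\}$ and every $Y$ with $|Y|\le2|J|-2$, some element of $\bigcup_{j\in J}\mathcal Y_j$ is free over $Y$. Then $\mathcal K$ contains a transversal.*

*Proof.* Adding the classes one at a time, it suffices to prove the following by induction on $n$. If the hypothesis holds for all $J\ni1$, and $\mathcal K$ contains a transversal of $\mathcal Y_2,\dots,\mathcal Y_n$, then it contains a full transversal.

Choose such a partial transversal $T\in\mathcal K$, an element $x\in\mathcal Y_1$, and $Z\subset T$, so that $(T\setminus Z)\cup\{x\}\in\mathcal K$ and $|Z|$ is as small as possible. The case $J=\{1\}$ shows that a choice exists. If $Z=\emptyset$, we are done.

Otherwise merge $\mathcal Y_1$ with the classes that meet $Z$, and put

$$\mathcal K'=\{F: F\cup Z\in\mathcal K,\ F\cup\{x\}\in\mathcal K\}.$$

This family contains $T\setminus Z$. An element free over $Y\cup Z\cup\{x\}$ for $\mathcal K$ is free over $Y$ for $\mathcal K'$. Since $|Z|+1\le2|Z|$, the hypothesis holds for $\mathcal K'$ and all index sets containing the merged class.

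By induction, $\mathcal K'$ contains a transversal $F$. If its element in the merged class lies in $\mathcal Y_1$, then $F\cup Z$ is a full transversal in $\mathcal K$. Otherwise that element lies in the class of some $z\in Z$. Then $F\cup(Z\setminus\{z\})$, $x$ and $Z\setminus\{z\}$ contradict the minimality of $|Z|$. ∎

For an orthonormal basis $(x_q)$, write $u_q=\langle u,x_q\rangle$ and $x_\Sigma=\operatorname{span}\{x_q:q\in\Sigma\}$.

**Lemma 4** *Let $U$ be finite-dimensional, $K=U^\perp$, and $d\in\{2,3\}$. Let $f_i$, $i\in I$, be finitely many holomorphic functions on a ball in $K_{\mathbb C}$, with*

$$\nabla^df_i(w)[a_1,\dots,a_d]=\sum_q\gamma_{iq}(w_q)\,a_{1q}\cdots a_{dq}.$$

*Here each $\gamma_{iq}$ is meromorphic on $\mathbb C$ and finite at $w_q$ for $w$ in the ball. Suppose that the $e^{f_i}$ are linearly independent, and that $\sum_i\beta_ie^{f_i}=1$ with all $\beta_i\ne0$. Then $\Sigma=\{q:\gamma_{iq}\not\equiv0\text{ for some }i\}$ is finite, and*

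$$2\dim\{(U+x_\Sigma)/U\}-|\Sigma|\le2|I|.$$

*Moreover, every $f_i$ is constant along $(U+x_\Sigma)^\perp$.*

*Proof.* Put $\psi_i=\beta_ie^{f_i}$ and $\tau_q(w)=\sum_i\psi_i(w)\gamma_{iq}(w_q)$. Let $R(w)\subset K_{\mathbb C}$ be the common kernel of the differentials $\nabla f_i(w)$. Its codimension in $K_{\mathbb C}$ is at most $|I|$.

Choose $w^*$ at which this codimension is maximal, and at which $\tau_q(w^*)\ne0$ whenever $\tau_q\not\equiv0$. Write $R=R(w^*)$. Let $\Sigma'$ consist of those $q\in\Sigma$ for which the $q$th coordinate does not vanish identically on $R$.

We claim that $\tau_q(w^*)\ne0$ for $q\in\Sigma'$. Suppose instead that $\tau_q\equiv0$. By maximality of the codimension, for all $w$ near $w^*$ there is $a\in R(w)$ with $a_q\ne0$. Differentiating in this direction gives $\sum_i\psi_i(w)\gamma_{iq}'(w_q)=0$ near $w^*$. Repeating the step gives the same identity for all higher derivatives of the $\gamma_{iq}$. Hence $\sum_i\psi_i(w)\gamma_{iq}(t)=0$ identically in $t$ and $w$. Linear independence gives $\gamma_{iq}\equiv0$ for all $i$, a contradiction.

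Now differentiate $\sum_i\psi_i=1$ at $w^*$ in directions $a_1,\dots,a_d\in R$. Every term containing a first derivative vanishes, so

$$\sum_{q\in\Sigma'}\tau_q(w^*)\,a_{1q}\cdots a_{dq}=0.$$

If $d=3$, fix $a_3\in R$ with $a_{3q}\ne0$ for all $q\in\Sigma'$. In either case, $R$ is totally isotropic for a diagonal bilinear form whose coefficients are nonzero exactly on $\Sigma'$.

Let $p=\dim U+|I|$, which bounds the codimension of $R$ in $H_{\mathbb C}$. A totally isotropic subspace of a nondegenerate form has at most half the dimension. Intersecting $R$ with finite coordinate subspaces therefore gives $|\Sigma'|\le2p$. Also $|\Sigma\setminus\Sigma'|\le p$, so $\Sigma$ is finite.

The image of $R$ in $\mathbb C^\Sigma$ is a totally isotropic subspace of $\mathbb C^{\Sigma'}$, so its dimension is at most $|\Sigma|/2$. Its dimension is also at least $\dim\{(U+x_\Sigma)/U\}-|I|$. This proves the inequality.

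Finally, each $f_i$ is polynomial along $(U+x_\Sigma)^\perp$. By Lemma 2, the $\psi_i$ that are constant along this subspace sum to one. By linear independence, these are all the $\psi_i$. ∎

### A.2 Proof of Theorem 1

Move all terms of (2.2) to one side, and partition them into minimal vanishing subsums. This gives (a). It remains to consider one relation

$$\sum_{i=0}^{k-1}\beta_iP_i=0$$

in which no nonempty proper subsum vanishes. Let $L_i$ be the transform of $P_i$. Put $f_i=\log(L_i/L_0)$, defined locally where $L_iL_0\ne0$. Let $(x_q)$ be the basis of $P_0$, and put $M=2\min(m,3k)$.

**Step 1: Derivatives of $f_i$.** Call a basis vector non-normal if its score is non-normal. Let $\mathcal D_i$ be the set of non-normal basis vectors of $P_i$ or $P_0$, omitting those that occur in both with the same score law. The factorization of the transforms gives the absolutely convergent expansion

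$$\nabla^3f_i(u)[a_1,a_2,a_3]=\sum_{v\in\mathcal D_i}h_{iv}(\langle u,v\rangle)\langle a_1,v\rangle\langle a_2,v\rangle\langle a_3,v\rangle. \tag{A.1}$$

Here $h_{iv}$ is the difference between the third logarithmic derivatives of the factors of $L_i$ and $L_0$ in direction $v$. An absent factor contributes zero. By Lemma 1, all $h_{iv}$ are nonzero meromorphic functions for $\varepsilon$ in a set $\mathcal E\subset(0,\infty)$ with countable complement.

For $\lambda\ge0$, let $\Pi_{i\lambda}$ project onto the closed span of the basis vectors of $P_i$ whose scores are normal with variance $\lambda$. Let $\mu_{i\lambda}$ be the mean of $\Pi_{i\lambda}X$ under $P_i$. Put

$$\Gamma_{i\lambda}=\Pi_{i\lambda}-\Pi_{0\lambda},\qquad\delta_{i\lambda}=\mu_{i\lambda}-\mu_{0\lambda}.$$

For $a\perp\mathcal D_i$ we have

$$\partial_af_i(u)=\sum_\lambda\frac{\langle a,\delta_{i\lambda}+\lambda\Gamma_{i\lambda}u\rangle}{1+\varepsilon\lambda}. \tag{A.2}$$

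Because $X\in H$, the normal scores of each component have summable variances and square summable means. In particular, the values of $\lambda$ that occur can accumulate only at zero. Taking residues of a meromorphic function of $\varepsilon$ gives the following fact.

($*$) If $\sum_\lambda|c_\lambda|<\infty$ and $\sum_\lambda c_\lambda/(1+\varepsilon\lambda)=0$ for uncountably many $\varepsilon>0$, then every $c_\lambda=0$.

Steps 2 to 5 show that $\bigcup_i\mathcal D_i$ spans at most $18M(M+4)(k-1)$ dimensions.

**Step 2: Choice of a subspace.** For finite-dimensional $V$, let $\nu(V)$ be the number of $q$ with $x_q\in V$. Put

$$\kappa(V)=2\dim V-\nu(V),\qquad\kappa^*(V)=3\dim V-2\nu(V)\ge\dim V.$$

Directly from the definition,

$$\kappa(V_1+V_2)+\kappa(V_1\cap V_2)\le\kappa(V_1)+\kappa(V_2). \tag{A.3}$$

Call $V$ *closed* if $\kappa^*(V')>\kappa^*(V)$ for every finite-dimensional $V'\supsetneq V$. In that case $\nu(V')-\nu(V)<\frac32\dim(V'/V)$, and so

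$$\kappa(V')-\kappa(V)>\tfrac12\dim(V'/V). \tag{A.4}$$

Thus $\kappa(V')-\kappa(V)\ge1$, with equality only if $V'=V+\mathbb Rx_q$ for some $q$. Also, distinct vectors $x_q\notin V$ are not proportional modulo a closed $V$.

A vector is *aligned with $V$* if it belongs to $V+\mathbb Rx_q$ for some $q$. Put

$$\Sigma_i=\{q:\mathcal D_i\text{ meets }(V+\mathbb Rx_q)\setminus V\},\qquad r_i=\sup_{\lambda>0}\dim\{(\operatorname{ran}\Gamma_{i\lambda}+V)/V\}\le2m.$$

The *level* and the *candidates* of an index $i$ are given by the first applicable row of the table.

| Level | Condition | Candidates |
|---|---|---|
| $M+4$ | some $v\in\mathcal D_i$ is not aligned with $V$ | $\mathbb Rv$ for such $v$ |
| $M+3$ | $\mathcal D_i\not\subset V$ | $\mathbb Rx_q$ for $q\in\Sigma_i$ |
| $M+2$ | $r_i>M$ | none |
| $r_i+1$ | $r_i\ge1$ | $\operatorname{ran}\Gamma_{i\lambda}$, $\lambda>0$, of dimension $r_i$ modulo $V$ |
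| $1$ | some $\delta_{i\lambda}\notin V$ | $\mathbb R\delta_{i\lambda}$ for such $\lambda$ |
| $0$ | otherwise | none |

Levels do not increase when $V$ grows. The index $0$ always has level zero. At level zero, $f_i$ is constant along $V^\perp$ by (A.2).

Choose $V$ to minimize the integer

$$\Phi(V)=\kappa^*(V)+18M\sum_i\operatorname{level}(i,V),$$

and to have maximal dimension among the minimizers. Then $V$ is closed, and

$$\dim V\le\Phi(\{0\})\le18M(M+4)(k-1)\le216\min(m,3k)^2(k-1). \tag{A.5}$$

We shall show that every index has level zero for this $V$.

**Step 3: Selection of candidates.** For each index of level $M+4$, form one class consisting of its candidates, each with weight two. For each other index that has candidates, form three disjoint copies of its candidate set, with weight one. Let $\mathcal K$ consist of the finite sets $F$ of these labelled candidates such that

(i) the images in $H/V$ of the members of $F$ form a direct sum;

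(ii) for every finite-dimensional $V'\supset V$, the members of $F$ contained in $V'$ have total weight at most $\kappa(V')-\kappa(V)$.

This family is closed under subsets, and it contains $\emptyset$ by (A.4). We check the hypothesis of Lemma 3.

Given $J$ and $Y$, consider the finite-dimensional subspaces containing $V$ and all members of $Y$. Let $V''$ minimize $\kappa^*$ among them, with maximal dimension. Then $V''$ is closed. Each candidate has dimension at most $M$ modulo $V$, so

$$\kappa^*(V'')\le\kappa^*(V)+3M|Y|<\kappa^*(V)+6M|J|.$$

The classes in $J$ come from at least $|J|/3$ indices. If all these indices had lower level for $V''$, then $\Phi(V'')<\Phi(V)$, which is impossible. So one of them keeps its level.

By the table, that index has a candidate $y$ whose positive dimension modulo $V$ equals its dimension modulo $V''$. At level $M+4$, we can also take $y$ not aligned with $V''$.

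Let $F\in\mathcal K$ with $F\subset Y$. Then $F\cup\{y\}$ satisfies (i). For (ii), it suffices to consider $V'$ containing $V$ and $y$. By (A.3),

$$\kappa(V')-\kappa(V)\ge\{\kappa(V'\cap V'')-\kappa(V)\}+\{\kappa(V'+V'')-\kappa(V'')\}.$$

The first bracket is at least the weight of the members of $F$ contained in $V'$. The second is at least the weight of $y$, by (A.4) and the sentence following it. Thus $y$ is free over $Y$.

Lemma 3 now gives a transversal in $\mathcal K$. Let $\mathbb Ry_i$ be the line selected for an index $i$ of level $M+4$, with $y_i\in\mathcal D_i$, and let $W$ be the span of these lines. By (i), the $y_i$ are linearly independent and $W\cap V=\{0\}$.

For a finite set $\Sigma\subset\{q:x_q\notin V\}$, put $V_\Sigma=V+W+x_\Sigma$. Then

$$\kappa(V_\Sigma)-\kappa(V)\le2\dim W+2\dim\{V_\Sigma/(V+W)\}-|\Sigma|. \tag{A.6}$$

Together with (ii), this gives

$$\#\{\text{selected candidates of weight one contained in }V_\Sigma\}\le2\dim\{V_\Sigma/(V+W)\}-|\Sigma|. \tag{A.7}$$

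Taking $\Sigma=\{q\}$ shows that $x_q\notin V$ implies $x_q\notin V+W$. Consequently

$$(V+\mathbb Rx_q)\cap W=\{0\}\quad\text{for every }q. \tag{A.8}$$

**Step 4: Restriction to zeros.** Suppose that some index has positive level. Fix $\varepsilon\in\mathcal E$, and let $S=\sum\beta_iL_i$, summed over the indices of level zero. This is a nonempty proper subsum, so $S\not\equiv0$.

Each $y_i$ is a non-normal basis vector of $P_i$. By Lemma 1(a), the corresponding factor of $L_i$ has a zero $z_i$. Put

$$Z_\varepsilon=\{u\in H_{\mathbb C}:\langle u,y_i\rangle=z_i\text{ for all }i\text{ of level }M+4\}.$$

All transforms of level $M+4$ vanish on $Z_\varepsilon$. We show that none of the following functions vanishes identically there.

First, consider $L_i$ for an index of lower level, including $i=0$. Every non-normal basis vector of $P_i$ is aligned with $V$, and so lies outside $W$ by (A.8). No factor of $L_i$ vanishes identically on $Z_\varepsilon$. By Baire's theorem, neither does $L_i$.

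Second, consider $S$. The ratio $S/L_0$ is constant along $V^\perp_{\mathbb C}$. Since $W\cap V=\{0\}$, we have $Z_\varepsilon+V^\perp_{\mathbb C}=H_{\mathbb C}$. Hence $S\not\equiv0$ on $Z_\varepsilon$.

Third, for $i$ of level $M+3$ and $q\in\Sigma_i$, consider

$$g_{iq}(u)=\sum_v\alpha_v^3\,h_{iv}(\langle u,v\rangle).$$

The sum runs over the finitely many $v\in\mathcal D_i$ with $v\equiv\alpha_vx_q$ modulo $V$ and $\alpha_v\ne0$. If the only such vector is $x_q$, then $g_{iq}\not\equiv0$ because $\varepsilon\in\mathcal E$. Any other such $v$ is a non-normal basis vector of $P_i$ and is not a basis vector of $P_0$. Its summand has poles along hyperplanes normal to $v$, which no other summand can cancel. So again $g_{iq}\not\equiv0$. This function depends only on the projection of $u$ onto $(V+\mathbb Rx_q)_{\mathbb C}$. By (A.8), $Z_\varepsilon$ projects onto that whole space, so $g_{iq}\not\equiv0$ on $Z_\varepsilon$.

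Take $u$ in the dense subset of $Z_\varepsilon$ where all these functions are nonzero. Let $K=(V+W)^\perp$. Restrict the relation $\sum_i\beta_iL_i=0$ to $u+K_{\mathbb C}$ and divide by $L_0$. The terms of level $M+4$ vanish, and those of level zero sum to a nonzero constant. Passing to a linearly independent subfamily of the rest gives

$$1=\sum_{i\in I}\beta_i'\exp f_i(u+w)\qquad\text{for small }w\in K_{\mathbb C}.$$

Here all $\beta_i'\ne0$, and $I$ is a nonempty set of indices with levels between $1$ and $M+3$.

By (A.1), Lemma 4 applies with $d=3$ and $U=V+W$. We take $\gamma_{iq}(w_q)=g_{iq}(u+w)$ for $q\in\Sigma_i$, and $\gamma_{iq}=0$ otherwise. Thus $\Sigma=\bigcup_{i\in I}\Sigma_i$ is finite,

$$2\dim\{V_\Sigma/(V+W)\}-|\Sigma|\le2|I|, \tag{A.9}$$

and at the point $u$,

$$L_0\,\partial_aL_i=L_i\,\partial_aL_0\qquad\text{for all }i\in I,\ a\perp V_\Sigma. \tag{A.10}$$

There are only finitely many possible sets $I$, and $\Sigma$ is determined by $I$. So for some $I$ satisfying (A.9), the closed set defined by (A.10) has an interior point in $Z_\varepsilon$. By analyticity, (A.10) then holds throughout $Z_\varepsilon$. One such $I$ works for uncountably many $\varepsilon\in\mathcal E$, and we fix it.

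**Step 5: Counting the candidates.** If $i\in I$ has level $M+3$, its three selected candidates lie in $x_\Sigma$.

Let $i\in I$ have lower level, so that $\mathcal D_i\subset V$. For $a\perp V_\Sigma$, the right side of (A.2) vanishes on $Z_\varepsilon$, for uncountably many $\varepsilon$. Moving $u$ along $W^\perp$ and applying ($*$) gives

$$\Gamma_{i\lambda}a\in W\qquad\text{for all }\lambda>0,\ a\perp V_\Sigma. \tag{A.11}$$

There are three cases.

* *Level $M+2$.* Here $M<r_i\le2m$, so $M=6k$. By (A.4), (A.6) and (A.9), $\dim(V_\Sigma/V)\le4(\dim W+|I|)\le4(k-1)$. Since $\Gamma_{i\lambda}$ is self-adjoint, (A.11) gives $\operatorname{ran}\Gamma_{i\lambda}\subset V_\Sigma+\Gamma_{i\lambda}W$. Hence $r_i\le5(k-1)<M$, so this case does not occur.

* *Levels $2$ to $M+1$.* A selected candidate $\operatorname{ran}\Gamma_{i\lambda}$ meets $W$ only in zero, by (i). By (A.11), $\Gamma_{i\lambda}$ vanishes on $V_\Sigma^\perp$. Its range therefore lies in $V_\Sigma$.

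* *Level $1$.* Here $\Gamma_{i\lambda}a=0$ for $\lambda>0$ and $a\perp V$. Equation (A.2) and ($*$) give $\delta_{i\lambda}\in V_\Sigma$ for every $\lambda$.

Thus $V_\Sigma$ contains at least $3|I|$ selected candidates of weight one. By (A.7) and (A.9), $3|I|\le2|I|$, which is impossible. So every index has level zero, and $\bigcup_i\mathcal D_i\subset V$.

**Step 6: The normal scores.** Let $V_*=\operatorname{span}\bigcup_i\mathcal D_i$. Its dimension is at most $N$, and by (A.5) it is at most $b(k)$. Let $H_0$ be the closed span of the non-normal basis vectors common to all $P_i$ with the same score law. Every other non-normal basis vector lies in $V_*$.

By (A.2), each $f_i$ is quadratic along $V_*^\perp$. Apply Lemma 2 on $H\times(0,\infty)$ to $\sum_i\beta_ie^{f_i}=0$. Since no proper subsum vanishes, every $f_i$ is constant along $V_*^\perp$ for every $\varepsilon$.

Let $a\perp V_*$. By (A.2) and ($*$), we have $\Gamma_{i\lambda}a=0$ for $\lambda>0$, and $\langle a,\delta_{i\lambda}\rangle=0$ for all $\lambda$. Moreover,

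$$a=\Pi_{H_0}a+\sum_\lambda\Pi_{i\lambda}a\qquad\text{for every }i,$$

so $\Gamma_{i0}a=0$ as well. Therefore $\Pi_{0\lambda}a$ belongs to

$$H^{\lambda}=\Big\{v\in\bigcap_i\operatorname{ran}\Pi_{i\lambda}:\langle v,\delta_{i\lambda}\rangle=0\text{ for all }i\Big\}.$$

Let $E$ be the orthogonal complement of $H_0\oplus\bigoplus_\lambda H^\lambda$. We have shown that $V_*^\perp\subset E^\perp$, so $E\subset V_*$.

Under $P_i$, the projection $\Pi_{i\lambda}X$ is normal with covariance $\lambda\Pi_{i\lambda}$. Its projection onto $H^\lambda$ is therefore independent of the rest of $X$, and has a law that does not depend on $i$. The same is true of $\Pi_{H_0}X$. Hence the $P_i$ agree outside $E$, which proves (b). ∎

### A.3 Proof of Theorem 3

We first show that a weak limit $P$ of components $P^{(n)}$ is a component. Reweight each law by $e^{-\|x\|^2/2}$ and normalize. This preserves independence of the scores. The maps $xe^{-\|x\|^2/2}$ and $(x\otimes x)e^{-\|x\|^2/2}$ are bounded and continuous, so the reweighted covariance operators $G_n$ converge to $G$ in Hilbert–Schmidt norm.

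For each positive eigenvalue $\lambda_q$ of $G$, counted with multiplicity, let $v_q^{(n)}$ be the basis vector of $P^{(n)}$ with the $q$th largest eigenvalue $\lambda_q^{(n)}$ of $G_n$. Then $\lambda_q^{(n)}\to\lambda_q$. Since $v_q^{(n)}=G_nv_q^{(n)}/\lambda_q^{(n)}$ and $G$ is compact, these vectors converge along a diagonal subsequence. Their limits form an orthonormal basis of $(\ker G)^\perp$, and the corresponding scores are independent under $P$. Scores in $\ker G$ are constant. So $P$ is a component.

Almost surely the empirical law converges weakly to the true mixture, and hence so does the fitted mixture. Along any subsequence, pass to a further one on which $\hat\rho_d\to\pi_d$. When $\pi_d>0$, the laws $\hat P_d$ are tight, so we may assume that they converge to a component $Q_d$. The limit is a representation (2.2) with $D\le C$. Since $b(C+D)\le1944(2C)^3$, Theorem 2 identifies it with the true representation. ∎

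### A.4 Proof of Theorem 4

Take a minimal vanishing subsum as before. After a linear change of variables, $A_0$ is the identity, with columns $x_q$. Rescale all columns to unit length. We use the transforms with $\varepsilon=0$. Their factors are entire of order at most two, so Lemma 1(a) still holds.

Let $h_{iv}$ now be the difference of the *second* logarithmic derivatives, and let $\mathcal D_i=\{v:h_{iv}\not\equiv0\}$. Then (A.1) holds for $\nabla^2f_i$, with two linear factors. Let $V_0$ be spanned by the mean differences $\nabla f_i(0)$ and the normal columns of the $A_i$, for $i\ge1$. Its dimension is at most $2(k-1)$.

For $V\supset V_0$, keep the first two rows of the table, as levels two and one. Assign level zero when $\mathcal D_i\subset V$. In that case $f_i$ is constant along $V^\perp$, because $\nabla f_i(0)\in V$. Minimize $\kappa^*(V)+18\sum_i\operatorname{level}(i,V)$ over $V\supset V_0$, again with maximal dimension. The minimizer is closed and satisfies

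$$\dim V\le6(k-1)+36(k-1)=42(k-1).$$

All candidates are lines, so Step 3 applies with $M$ replaced by one in its estimates. For $i\ge1$, every column of $A_i$ outside $V$ is non-normal. Hence, if some level is positive, Step 4 applies with $\alpha_v^2$ in place of $\alpha_v^3$ and with $d=2$ in Lemma 4. It yields a nonempty set $I$ of indices of level one satisfying (A.9). Their $3|I|$ selected candidates lie in $x_\Sigma$, which contradicts (A.7).

Thus every $f_i$ is constant along $V^\perp$. Undoing the change of variables preserves the codimension of this subspace, and the proof is complete. ∎
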